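# SHARP GENERALIZATION ERROR OF DEEP PHYSICAL MODELS IN THE NETWORK SIZE, THE NUMBER OF TRAJECTORIES AND THEIR LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the worst-case generalization error of deep physical models trained on $m$ random trajectories of $T$ steps. Existing bounds for these models count a trajectory as one sample and do not improve with $T$. Let $n\ge4$ be the latent dimension, and let $Q$ be the smaller of $m$ and the size of the model class. For every Hamiltonian with nondegenerate equilibria, every initial distribution on a compact invariant set and a typical time step, we bound the error by a constant times
$$\sqrt{Q/m}\,\big((QT)^{-1/n}+Q^{-1/(n-1)}\big).$$
No noise, mixing or instability is assumed, and one-layer networks attain the bound for all $Q$, $m$ and $T$. For data on nondegenerate invariant tori we obtain a second sharp law, in which the gain from the length is $T^{-1/2}$. For models of unlimited size, we also show that trajectory data below an explicit length have the same error as $mT$ independent samples, including the leading constant.

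## 1 INTRODUCTION

Neural networks are now widely used to identify equations of motion from observations. Many of them, following Hamiltonian neural networks (Greydanus et al., 2019), are built on the Hamilton equation
$$\frac{\mathrm dz}{\mathrm dt}=J\nabla H(z),\qquad J=\begin{pmatrix}O&I\\-I&O\end{pmatrix},\qquad z\in\mathbb R^n,\quad n=2d. \tag{1}$$
When only images are observed, an autoencoder supplies the latent variable $z$. The training data are trajectories, and only their initial values are random.

The generalization error in this setting was studied by Anonymous (n.d.). Theorem 4.6 of that paper is a covering number estimate, from which a bound $O(1/\sqrt m)$ is derived. The estimate contains the factor $T\max\{1,\rho^T\}$, where $\rho$ is the Lipschitz constant of one time step. The paper concludes that the number of trajectories, rather than the total number of data, governs the error.

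The exponential factor can be removed by standard arguments, which give $\sqrt{S/m}$ for a class of size $S$. Proving a gain from $T$ is harder. There is no noise, energy conservation rules out mixing, and an orbit may return to the same states forever. We show that there is nevertheless a gain, and we find its order.

Our contributions are the following (see also Table 1).

- We prove a bound that decreases with $T$ for general Hamiltonian systems (Theorem 4.3). It is optimal in the size, the number of trajectories and the length simultaneously (Theorem 4.4).
- For nondegenerate integrable systems and KAM tori, we determine the order of the coefficient of $1/\sqrt m$ for every time step (Theorem 4.7).
- For models of unlimited size, we prove asymptotic equality with independent sampling, and we characterize the systems with the worst rate by their periodic orbits (Theorem 4.8).

Table 1: Generalization bounds for learning Hamiltonian systems.

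| | Chen et al. (2022) | Anonymous (n.d.) | Hu et al. (2026) | This paper |
|---|---|---|---|---|
| Trajectory data | | yes | yes | yes |
| Latent variables | | yes | | yes |
| Rate improves with $T$ | | | | yes |
| Matching lower bounds | | | | yes |

## 2 RELATED WORK

Chen et al. (2022) bounded the generalization error of Hamiltonian neural networks for independent data, and Anonymous (n.d.) considered trajectories and latent variables. Hu et al. (2026) analyzed kernel estimators of a Hamiltonian, with rates in the number of trajectories. Schötz (2024) and Henneuse (2025) estimated vector fields from noisy solutions. There, additional frames reduce the noise and refine the time grid, and coverage of the state space comes from assumptions on the design. Tu et al. (2024) and Shekhtman et al. (2025) obtained rates in $mT$ without mixing for processes that receive fresh randomness at each step.

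For the class of all Lipschitz losses, the generalization error is a Wasserstein distance. We use the multiscale method for this distance (Dudley, 1969; Boissard & Le Gouic, 2014). Versions for dependent data assume mixing (Fournier & Guillin, 2015) or a variance growth condition (Struleva et al., 2025). Here the required variance estimate is derived from the differential equation. Our comparison with independent samples borrows localization and Poissonization from Barthe & Bordenave (2013) and Dereich et al. (2013).

Several other ideas have precedents. Pugh & Shub (1971) showed that typical time steps preserve ergodicity, and averaging a pair count over a parameter is the device of Kaufman (1968). The special role of the flow direction in close approaches of orbits appears in Rousseau & Todd (2022). Our criterion on periodic orbits is modeled on that of Duistermaat & Guillemin (1975) for Weyl's law. On invariant tori we combine classical phase mixing with a hyperbolic cross decomposition (Dũng et al., 2018).

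## 3 BRIEF REVIEW OF THE MODELS AND OF EXISTING THEORIES

### 3.1 DEEP PHYSICAL MODELS WITH LATENT VARIABLES

Let $\varphi_t$ be the flow of (1), let $\tau$ be the time step, and let $g$ map a state to its image. A model consists of an encoder $f_{\rm NN}$, a decoder $g_{\rm NN}$ and a latent map $h_{\rm NN}$. With $x=g(z)$ and $x'=g(\varphi_\tau z)$, its loss at $z$ is
$$\ell(z)=l_1\big(g_{\rm NN}(f_{\rm NN}(x))-x\big)+l_2\big(h_{\rm NN}(f_{\rm NN}(x))-f_{\rm NN}(x')\big). \tag{2}$$
Comparing the reconstruction with $x'$ instead of $x$ changes nothing below. If $g$, the networks, $l_1$ and $l_2$ are Lipschitz, then so is $\ell$, with a constant that involves only one step of the flow.

Let the initial values $z^1,\dots,z^m$ be independent with law $D$, and define
$$\mu_z=\frac1T\sum_{t=0}^{T-1}\delta_{\varphi_{t\tau}z},\qquad \nu=E_{z\sim D}\,\mu_z,\qquad \hat\nu=\frac1m\sum_{j=1}^m\mu_{z^j},\qquad \sigma=\hat\nu-\nu .$$
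The training loss is $\hat\nu(\ell)$, and the expected loss on a new trajectory is $\nu(\ell)$. For fixed $\tau$, the generalization error of a class $\mathcal F$ of losses is
$$G(\mathcal F)=E\sup_{\ell\in\mathcal F}|\sigma(\ell)|.$$

### 3.2 COVERING NUMBERS AND MAXIMAL INEQUALITIES

Let $N(\varepsilon,\mathcal F)$ be the least cardinality of an $\varepsilon$-dense subset of $\mathcal F$ in the uniform norm.

**Definition 3.1** *A class $\mathcal F$ of $L$-Lipschitz functions has size at most $S\ge1$ if, for some $\delta\in(0,1]$,*
$$\log N(L\delta,\mathcal F)\le S,\qquad \int_0^\delta\sqrt{\log N(L\varepsilon,\mathcal F)}\,\mathrm d\varepsilon\le1 .$$
*By convention, every class has size at most $\infty$.*

A finite class has size at most $\max\{1,\log|\mathcal F|\}$. Suppose that $P$ weights and biases range over the unit ball of some norm, and that the loss is $\beta L$-Lipschitz in them, with $\beta\ge1$. Then $N(L\varepsilon,\mathcal F)\le(1+2\beta/\varepsilon)^P$, and $\delta=1/(8P\beta)$ gives $S=P\log(1+16P\beta^2)$.

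The next lemma collects Dudley's bound and the maximal form of Bernstein's inequality (Giné & Nickl, 2016, Chapter 3).

**Lemma 3.2** *Let $\mathcal G$ be a class of functions bounded in absolute value by $b$. Let $\Delta$ be the expected supremum over $\mathcal G$ of the absolute difference between the mean and the average over $m$ i.i.d. points. With an absolute constant $C$,*
$$\Delta\le \frac C{\sqrt m}\Big(b+\int_0^b\sqrt{\log N(\varepsilon,\mathcal G)}\,\mathrm d\varepsilon\Big).$$
*If $|\mathcal G|\le e^Q$ with $Q\geq1$, and all second moments are at most $w^2$, then $\Delta\le C(w\sqrt{Q/m}+bQ/m)$.*

## 4 MAIN RESULTS

Positive constants $c,C$ may change between occurrences. They never depend on $m$, $T$, $Q$, $L$ or the image dimension. We write $\asymp$ for equality up to such constants.

### 4.1 GENERALIZATION ERROR FOR GENERAL HAMILTONIAN SYSTEMS

**Assumption 4.1** *The Hamiltonian is $C^2$ with bounded Hessian. The law $D$ is supported in a compact set $K$ with $\varphi_tK\subset K$ for $t\ge0$. A number $\alpha\in(0,1]$ is given such that $|\nabla H|^{-\alpha}$ is integrable on a neighborhood of $K$.*

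The Hessian can always be made bounded by a cutoff away from $K$. If the equilibria in $K$ are nondegenerate, one can take $\alpha=1$. Every nonconstant analytic Hamiltonian admits some $\alpha>0$, because small negative powers of the modulus of a nonzero analytic function are locally integrable.

**Assumption 4.2** *The class $\mathcal F$ consists of $L$-Lipschitz functions on $K$ and has size at most $S$. It may depend on $\tau$. We put $Q=\min\{S,m\}$.*

Fix any $0<\tau_0<\tau_1$, and let $E_\tau$ denote the uniform average over $[\tau_0,\tau_1]$. All frames of all trajectories use the same $\tau$.

**Theorem 4.3** *Let Assumptions 4.1 and 4.2 hold, let $n\ge4$, and put $k=n-\alpha$. For every $\tau\in[\tau_0,\tau_1]$,*
$$G(\mathcal F)\le\kappa(\tau)\,L\sqrt{\frac Qm}\,\Big((QT)^{-1/n}+Q^{-1/k}\Big). \tag{3}$$
*The factor $\kappa$ may depend on $D,Q,T$, but not otherwise on $\mathcal F$, and it has the following properties.*

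1. *$E_\tau\kappa^2\le C$, where $C$ depends only on $H,K,\alpha,\tau_0,\tau_1$.*
2. *For each $D$ and almost every $\tau$, there is $C_\tau<\infty$ such that $\kappa(\tau)\le C_\tau\log(2Q)\log(2T)$ for all $Q,T$.*

*For $n=2$ the same holds with the right side of (3) replaced by $\kappa(\tau)Lm^{-1/2}\big(1+T^{-1/2}\log(2Q)\big)$.*

Appendices A.1 and A.2 contain the proof. By McDiarmid's inequality, with probability at least $1-\delta$ all models satisfy
$$|\nu(\ell)-\hat\nu(\ell)|\le G(\mathcal F)+L\operatorname{diam}(K)\sqrt{\log(1/\delta)/(2m)}.$$

For a fixed network class, (3) is a bound $O(1/\sqrt m)$ whose coefficient decreases with $T$. For one degree of freedom, such as a video of a swinging pendulum, the rate $1/\sqrt m$ holds at every width and depth once $T\ge\log^2(2m)$, provided that $L$ stays bounded.

Some time steps must be exceptional, since a harmonic oscillator sampled at its period repeats one frame. For every time step, however, Lemma A.1 gives $G\le CL\sqrt{Q/m}\,Q^{-1/n}$ when $n\geq 3$. That bound holds for an arbitrary measurable map of $K$ in place of $\varphi_\tau$.

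**Theorem 4.4** *Let $n\ge4$ and $H=|z|^2/2$, and let $D$ be uniform on $K=\{1\le|z|\le2\}$. For all $\tau>0$, $T\ge1$ and $1\le Q\le m$, there are an observation map $g$ and a class of one-layer models with $O(Q)$ weights whose losses (2) have size at most $Q$ and satisfy*
$$G(\mathcal F)\ge c\sqrt{\frac Qm}\,\Big((QT)^{-1/n}+Q^{-1/(n-1)}\Big).$$
*Images and latent codes carry the $1$-norm. The weight matrices have operator norm at most one. The constant $c$ and the bounds on the Lipschitz constants of $g$ and of the losses depend only on $n$.*

The proof is in Appendix A.3. Thus (3) with $\alpha=1$ is optimal in all three variables.

Taking $Q=m$ also shows that Lipschitz constants alone cannot give the rate $1/\sqrt m$. The proof in Anonymous (n.d.) covers the loss values of one network as the initial values vary, whereas the Rademacher complexity requires the network to vary. We therefore do not rely on that estimate.

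### 4.2 GENERALIZATION ERROR ON INVARIANT TORI

In the harmonic oscillator, neighboring orbits stay together. In a nondegenerate integrable system they drift apart, because their frequencies differ. This changes the dependence on $T$.

**Assumption 4.5** *The law $D$ has a Lebesgue density bounded by $M$.*

**Assumption 4.6** *There are a compact set $\Omega\subset\mathbb R^d$ and a bi-Lipschitz embedding $\Phi:\mathbb T^d\times\Omega\to K$ such that $\varphi_t\Phi(\theta,\omega)=\Phi(\theta+t\omega,\omega)$. The image of $\Phi$ has $D$-measure one.*

Action-angle variables provide such an embedding near a regular torus at which the frequency map is nondegenerate. For small smooth perturbations, KAM theory provides one over a Cantor set $\Omega$ (Pöschel, 1982).

**Theorem 4.7** *Let Assumptions 4.1, 4.2, 4.5 and 4.6 hold with $d\ge3$, and fix any $\tau>0$. Then (3) holds with $k=d$ and a constant $\kappa$. Moreover,*
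$$G(\mathcal F)\le CL\left(\frac{Q^{1/2-1/n}}{\sqrt{mT}}+\frac{Q^{1/2-1/d}}{\sqrt m}+\frac{Q^{1-1/n}}m\right). \tag{4}$$
*If $m\ge Q^{1+1/d}$, then for every such system and every $T$,*
$$\sup_{\mathcal F}G(\mathcal F)\asymp L\left(\frac{Q^{1/2-1/n}}{\sqrt{mT}}+\frac{Q^{1/2-1/d}}{\sqrt m}\right), \tag{5}$$
*where the supremum is over $L$-Lipschitz classes of size at most $Q$.*

Appendix A.4 gives the proof. The first term of (5) is the error of $mT$ independent points in the phase space. The second is the error of $m$ independent points in the $d$-dimensional space of conserved quantities.

### 4.3 COMPARISON WITH INDEPENDENT DATA

Let $W$ be the value of $G$ for the class of all $1$-Lipschitz functions. Let $W_{\rm iid}$ be the same quantity when the training set consists of $mT$ independent samples from $\nu$.

**Theorem 4.8** *Let Assumptions 4.1 and 4.5 hold. Consider two cases.*

*(A) $n\ge4$, $\alpha=1$, $\tau$ is uniform on $[\tau_0,\tau_1]$, and $k=n-1$.*

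*(B) Assumption 4.6 holds, $d\ge3$, $\tau>0$ is fixed (so $E_\tau$ has no effect), and $k=d$.*

*Then the following statements hold.*

1. *If $m\to\infty$ and $T=o(m^{(n-k)/k})$, then $E_\tau|W/W_{\rm iid}-1|\to0$.*
2. *In case (B), and in case (A) if the periodic points have positive $D$-measure, $E_\tau W\asymp(mT)^{-1/n}+m^{-1/k}$ for all $T$ and all large $m$.*
3. *In case (A), if the periodic points have $D$-measure zero, then $\sup_{T\ge m}E_\tau W=o(m^{-1/(n-1)})$.*

The proof occupies Appendices A.5 and A.6. A frame is thus asymptotically worth one independent sample when $T=o(m^{1/(n-1)})$ in general, and when $T=o(m)$ on invariant tori. Since $W_{\rm iid}\asymp(mT)^{-1/n}$, part 2 shows that both exponents are optimal.

## 5 CONCLUSION

We have determined the worst-case generalization error of deep physical models in terms of the model size, the number of trajectories and their length. Longer trajectories reduce the error down to a level set by the geometry of the orbits. Beyond that level, only new trajectories help.

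The bounds are sharp in the size $S$, which for real-valued weights can exceed the number of weights by a logarithmic factor. The lower bounds concern the error uniformly over a class, so a particular training algorithm may do better. The exact rate for systems in which regular and chaotic motion coexist remains open.

## REFERENCES

Anonymous. Generalization error analysis of deep physical models with latent variables trained on trajectory data. Manuscript, n.d.

F. Barthe and C. Bordenave. Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, 2013.

E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.*, 2014.

Y. Chen, T. Matsubara, and T. Yaguchi. KAM theory meets statistical learning theory: Hamiltonian neural networks with non-zero training loss. *AAAI*, 2022.

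S. Dereich, M. Scheutzow, and R. Schottstedt. Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.

J. J. Duistermaat and V. Guillemin. The spectrum of positive elliptic operators and periodic bicharacteristics. *Invent. Math.*, 1975.

D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

S. Greydanus, M. Dzamba, and J. Yosinski. Hamiltonian neural networks. *NeurIPS*, 2019.

H. Henneuse. Pointwise minimax vector field reconstruction from noisy ODE. arXiv:2503.08355, 2025.

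J. Hu, D. Martín de Diego, J.-P. Ortega, and M. Vaquero. Learning Hamiltonians from trajectory data with kernel methods. arXiv:2610.17835, 2026.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.

J. Pöschel. Integrability of Hamiltonian systems on Cantor sets. *Comm. Pure Appl. Math.*, 1982.

C. Pugh and M. Shub. Ergodic elements of ergodic actions. *Compositio Math.*, 1971.

J. Rousseau and M. Todd. Orbits closeness for slowly mixing dynamical systems. arXiv:2209.06594, 2022.

C. Schötz. Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989, 2024.

E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni, and S. Tu. Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434, 2025.

M. Struleva, S. Hundrieser, D. Schuhmacher, and A. Munk. Sharp convergence rates of empirical unbalanced optimal transport for spatio-temporal point processes. arXiv:2509.04225, 2025.

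S. Tu, R. Frostig, and M. Soltanolkotabi. Learning from many trajectories. *JMLR*, 2024.

## APPENDIX: PROOFS OF THE THEOREMS

By scaling we take $L=1$. We write $z_t=\varphi_{t\tau}z$. Sums over scales run over powers of two.

### A.1 AN EFFECTIVE COVERING NUMBER

For dyadic $r\le1$, let $\mathcal D_r$ be the half-open dyadic cubes of side $r$ that meet $K$. There are at most $Cr^{-n}$ of them. Choose a point $c_I\in I\cap K$ in each, and define
$$\mathcal N(r)=\Big(\sum_{I\in\mathcal D_r}\sqrt{E_z\,\mu_z(I)^2}\Big)^2 .$$
The Cauchy–Schwarz inequality gives
$$1\le\mathcal N(r)\le Cr^{-n}\frac1{T^2}\sum_{0\le s,t<T}\Pr\nolimits_z\big(|z_s-z_t|\le\sqrt n\,r\big)\le Cr^{-n}. \tag{6}$$
If each $w_I$ is a fixed function with $|w_I|\le\mathbf 1_I$, independence of the trajectories gives
$$E\sum_{I\in\mathcal D_r}|\sigma(w_I)|\le\sqrt{\mathcal N(r)/m}. \tag{7}$$

**Lemma A.1** *For every dyadic $r\le1$,*
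$$G(\mathcal F)\le\frac C{\sqrt m}\Big(r\sqrt Q+\sum_{r\le\rho\le1}\rho\sqrt{\mathcal N(\rho)}\Big).$$

*Proof.* Suppose first that $S\le m$. Replace each $\ell$ by a nearest element $\ell'$ of a minimal $\delta$-dense subset, with $\delta$ as in Definition 3.1. The differences $\ell-\ell'$ are bounded by $\delta$. For $\varepsilon\le\delta$, their covering number at radius $2\varepsilon$ is at most $N(\varepsilon,\mathcal F)^2$. Averaging along a trajectory does not increase uniform norms, so by Lemma 3.2 the replacement costs at most $C/\sqrt m$. This is absorbed by the term $\rho=1$. We may therefore assume that $|\mathcal F|\le e^Q$ or $Q=m$.

Let $\ell_r=\sum_{I\in\mathcal D_r}\ell(c_I)\mathbf 1_I$. Then $|\ell-\ell_r|\le\sqrt n\,r$ on $K$, and hence
$$E\sup_\ell|\sigma(\ell-\ell_r)|\le Cr\sqrt{Q/m}.$$
This follows from Lemma 3.2 for a finite class and is immediate for $Q=m$.

Since $\sigma$ annihilates constants and $|\ell_\rho-\ell_{2\rho}|\le C\rho$, telescoping gives
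$$|\sigma(\ell_r)|\le C\sum_{r\le\rho\le1}\rho\sum_{I\in\mathcal D_\rho}|\sigma(I)|. \tag{8}$$
Now apply (7). ∎

### A.2 PROOF OF THE GENERAL UPPER BOUND

Let $X=J\nabla H$ and $v=|X|$. Let $\Lambda\geq1$ be a Lipschitz constant of $X$, and put $t_0=1/(4\Lambda)$. By Gronwall's inequality, $\varphi_u$ is $e^{\Lambda|u|}$-Lipschitz and
$$e^{-\Lambda|u|}v(y)\le v(\varphi_uy)\le e^{\Lambda|u|}v(y). \tag{9}$$

**Lemma A.2** *For all $y$, all $r>0$ and all integers $j\ge1$,*
$$\Pr\nolimits_\tau\big(|\varphi_{j\tau}y-y|\le r\big)\le\frac{Cr}{r+v(y)}.$$

*Proof.* For any $y'$ and $0\le u\le t_0$, (9) gives $|X(\varphi_uy')-X(y')|\le(e^{\Lambda u}-1)v(y')\le v(y')/2$. Integrating, we obtain $|\varphi_uy'-y'|\ge uv(y')/2$.

The claim is trivial if $v(y)\le2\Lambda r$. Otherwise $v\ge v(y)/2$ on the closed ball $B(y,r)$. If an orbit is in this ball at times $u\le u'\le u+t_0$, then $(u'-u)v(y)/4\le2r$. So the orbit spends time at most $8r/v(y)$ in the ball during any interval of length $t_0$. Covering $[j\tau_0,j\tau_1]$ by such intervals bounds the probability by
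$$\frac{8r}{v(y)}\Big(\frac1{t_0}+\frac1{j(\tau_1-\tau_0)}\Big).\qquad∎$$

**Lemma A.3** *For every $D$, every $T$ and every dyadic $r\le 1$, with $k=n-\alpha$,*
$$E_\tau\mathcal N(r)\le C\big(r^{-n}/T+r^{-k}\big). \tag{10}$$

*Proof.* By (6) we may assume that $r$ is so small that all the cubes lie in the neighborhood of Assumption 4.1. Define the weight
$$w(y)=\frac1T+\frac r{r+v(y)}.$$
Because $v$ is Lipschitz, $w$ varies by a bounded factor on each cube. Since $r/(r+v)\le(r/v)^\alpha$, comparison with an integral gives
$$\sum_Iw(c_I)\le C(r^{-n}/T+r^{\alpha-n}).$$
By the Cauchy–Schwarz inequality, it suffices to show that $E_\tau\sum_I\mu_z(I)^2/w(c_I)\le C$ for every $z\in K$.

Expand the square as a sum over pairs of times. The diagonal contributes at most $1$, because $w\ge1/T$. The remaining terms contribute at most
$$\frac C{T^2}\sum_{j=1}^{T-1}\sum_{s=0}^{T-1}\frac{\mathbf 1\{|\varphi_{j\tau}z_s-z_s|\le\sqrt n\,r\}}{w(z_s)}. \tag{11}$$

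Lemma A.2 does not yet apply, because $z_s$ depends on $\tau$. We remove this dependence by passing to continuous time. Put $y_u=\varphi_uz$, and let $u\in[s\tau,(s+1)\tau)$. The map $\varphi_{u-s\tau}$ commutes with $\varphi_{j\tau}$, so its Lipschitz bound and (9) give
$$|\varphi_{j\tau}y_u-y_u|\le e^{\Lambda\tau_1}|\varphi_{j\tau}z_s-z_s|,\qquad w(y_u)\le e^{\Lambda\tau_1}w(z_s).$$
The inner sum in (11) is therefore at most
$$\frac{e^{\Lambda\tau_1}}{\tau_0}\int_0^{T\tau_1}\frac{\mathbf 1\{|\varphi_{j\tau}y_u-y_u|\le e^{\Lambda\tau_1}\sqrt n\,r\}}{w(y_u)}\,\mathrm du .$$
Here $y_u$ does not depend on $\tau$. By Lemma A.2 the integrand has $\tau$-average at most $C$. Hence (11) has average at most $C$. ∎

*Proof of Theorem 4.3.* Put $h=(QT)^{-1/n}+Q^{-1/k}$, and let $r$ be the least dyadic number with $r\ge\min\{h,1\}$. Then $r\asymp h$ and $r\ge1/Q$. Define $\kappa$ as the bound of Lemma A.1 divided by the asserted rate.

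For $n\ge4$ we have $k>2$, so (10) and Minkowski's inequality give
$$\Big\|\sum_{r\le\rho\le1}\rho\sqrt{\mathcal N(\rho)}\Big\|_{L^2(\tau)}\le C\big(r^{1-n/2}T^{-1/2}+r^{1-k/2}\big)\le Cr\sqrt Q .$$
For $n=2$ we have $k<2$. The same norm is then at most $C(1+T^{-1/2}\log(2Q))$, and $r\sqrt Q\le C$. This proves property 1.

Write $\mathcal N_T$ to display the length. By (10), the series
$$\sum_{i,j\ge0}\frac{\mathcal N_{2^i}(2^{-j})}{(i+1)^2(j+1)^2\,(2^{jn-i}+2^{jk})}$$
has finite mean, so it converges for almost every $\tau$. Visit counts increase with time, so $T^2\mathcal N_T$ is nondecreasing in $T$. For almost every $\tau$ it follows that
$$\mathcal N_T(\rho)\le C_\tau^2\log^2(2T)\log^2(2/\rho)\,(\rho^{-n}/T+\rho^{-k})$$
for all $T$ and $\rho$. Only scales $\rho\ge1/Q$ occur above, which proves property 2. ∎

### A.3 PROOF OF THE MATCHING LOWER BOUND

**Lemma A.4** *Let $u_1,\dots,u_q$ be $1$-Lipschitz functions with values in $[0,2r]$, no two of which are positive at the same point. Suppose that $\operatorname{Var}\mu_z(u_i)\ge c_0r^2p$ for all $i$, and that $mp\ge1$. For $\epsilon\in\{0,1\}^q$, the function $u_\epsilon=\sum_i\epsilon_iu_i$ is $1$-Lipschitz, and for any fixed bounded $\ell_0$,*
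$$E\max_\epsilon|\sigma(\ell_0+u_\epsilon)|\ge c\,qr\sqrt{p/m},$$
*where $c$ depends only on $c_0$.*

*Proof.* The first assertion holds because $u_\epsilon=\max_i\epsilon_iu_i$. The largest and smallest values of $\sigma(\ell_0+u_\epsilon)$ differ by $\sum_i|\sigma(u_i)|$. So the maximum absolute value is at least half of this sum.

The variable $Z=m\sigma(u_i)$ is a sum of independent centered terms bounded by $2r$. Its variance satisfies $s^2\ge c_0r^2mp\ge c_0r^2$. Hence $EZ^4\le3s^4+4r^2s^2\le Cs^4$. Hölder's inequality gives $E|Z|\ge s^3/(EZ^4)^{1/2}\ge cs$. ∎

*Proof of Theorem 4.4.* Identify $\mathbb R^n$ with $\mathbb C^d$. The map $\psi=\varphi_\tau$ is multiplication by $e^{-i\tau}$, an isometry that preserves $D$. Let $O_T(y)=\{\psi^ty:0\le t<T\}$. For a unit vector $y$, let $V(r)$ be the volume of the $r$-neighborhood of $O_T(y)$. By unitary symmetry it does not depend on $y$.

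Comparison with a maximal $2r$-separated subset of $O_T(y)$ shows that $V(2r)\le4^nV(r)$. By scaling, the corresponding volume is $\asymp V(r)$ for all $y\in K$. Since $O_T(y)$ consists of at most $T$ points on a circle,
$$cr^n\le V(r)\le C\min\{Tr^n,r^{n-1}\}\qquad(r\le1).$$

Let $q=\lfloor Q\rfloor$, and let $c_1$ be a small constant depending on $n$. Take the largest dyadic $r\le1/4$ with $V(r)\le c_1/q$. Then $V(r)\ge4^{-n}c_1/q$, and therefore
$$r\ge c\big((QT)^{-1/n}+Q^{-1/(n-1)}\big). \tag{12}$$

Choose $y_1,\dots,y_q$ successively in $\{5/4\le|y|\le7/4\}$ so that the sets $O_{2T}(y_i)$ are at mutual distance at least $4r$. This is possible for small $c_1$. Indeed, each chosen point excludes only the $4r$-neighborhood of $\{\psi^ty_i:|t|<2T\}$, which has volume at most $Cc_1/q$. Define
$$u_i(z)=\big(2r-\operatorname{dist}(z,O_{2T}(y_i))\big)_+ .$$

If $z$ is within $r$ of $O_T(y_i)$, then $\mu_z(u_i)\ge r$. This event has probability at least $c/q$. On the other hand, $\mu_z(u_i)=0$ unless $z$ is within $2r$ of $\{\psi^ty_i:-T<t<2T\}$, an event of probability at most $Cc_1/q\le1/2$. Thus $\operatorname{Var}\mu_z(u_i)\ge cr^2/q$. The same holds for $u_i\circ\psi$, by invariance of $D$.

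Let $g(z)=(z,u_1(z),\dots,u_q(z))$. At most one $u_i$ is nonzero at any point, so $g$ is $(\sqrt n+2)$-Lipschitz into the $1$-norm. Take identity activations, zero biases, $g_{\rm NN}=0$, $h_{\rm NN}=0$, $l_1=l_2=\|\cdot\|_1$, and
$$f_{\rm NN}(x)=\Big(\sum_i\epsilon_ix_{n+i},0,\dots,0\Big),\qquad\epsilon\in\{0,1\}^q .$$
The losses (2) are $\|g\|_1+u_\epsilon\circ\psi$, and there are $2^q$ of them. Lemma A.4 with $p=1/q$ gives $G\ge cr\sqrt{q/m}$. Together with (12), this proves the theorem. ∎

### A.4 PROOF OF THE BOUNDS ON INVARIANT TORI

**Coordinates.** Choose a positive integer $M_0$ with $\tau\Omega\subset(-M_0/4,M_0/4)^d$, and put $y=\tau\omega/M_0\in\mathbb T^d$. In the bi-Lipschitz coordinates $(\theta,y)\in\mathbb T^{2d}$, the initial law has bounded density and one step is
$$\psi(\theta,y)=(\theta+M_0y,\,y).$$
Multiplication by a nonzero integer preserves Lebesgue measure on $\mathbb T^d$. Hence, for $s\ne t$,
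$$\Pr(|z_s-z_t|\le r)\le\Pr\big(\operatorname{dist}((t-s)M_0y,\mathbb Z^d)\le Cr\big)\le Cr^d. \tag{13}$$
By (6), the estimate (10) holds for this $\tau$ with $k=d$. The proof of Theorem 4.3 then gives (3) with constant $\kappa$.

This implies (4) when $Q=m$. Otherwise, as in Lemma A.1, we may assume $|\mathcal F|\le e^Q$ at a cost $C/\sqrt m$. We extend each loss to a $C$-Lipschitz function $f$ on $\mathbb T^{2d}$.

**A variance estimate.** Write frequencies as $\xi=(\xi_1,\xi_2)\in\mathbb Z^d\times\mathbb Z^d$. Composition with $\psi$ moves $\xi$ to $(\xi_1,\xi_2+M_0\xi_1)$. The frequencies with $\xi_1\ne0$ thus split into infinite arithmetic progressions. On each of them, time averaging is convolution with a sequence of $\ell^2$-norm $T^{-1/2}$. If $F$ has no frequencies with $\xi_1=0$, then Parseval's identity, Young's inequality and the density bound give
$$E|\mu_z(F)|^2\le\frac CT\sum_{\text{progressions }\mathcal P}\Big(\sum_{\xi\in\mathcal P}|\hat F(\xi)|\Big)^2. \tag{14}$$

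**Decomposition.** Let $\chi:\mathbb R^d\to[0,1]$ be smooth and even, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Let $V_\lambda$ and $V'_\lambda$ be the Fourier multipliers $\chi(\xi_1/\lambda)$ and $\chi(\xi_2/\lambda)$. Their kernels are periodized dilates of a Schwartz function. They are therefore uniformly bounded on $L^\infty$, and they change $f$ by at most $C/\lambda$.

Let $V_0$ be the average over $\theta$. Put $\Delta_1=V_1-V_0$, and $\Delta_\lambda=V_\lambda-V_{\lambda/2}$ for dyadic $\lambda\ge2$. Choose a dyadic $B\ge1$ with $B\asymp Q^{1/n}$. Then $f=V_0f+f_1+f_2$, where
$$f_1=\sum_{1\le\lambda\le B}\Delta_\lambda V'_{B^2/\lambda}f,\qquad f_2=(1-V_B)f+\sum_{1\le\lambda\le B}\Delta_\lambda(1-V'_{B^2/\lambda})f .$$
The multipliers defining $f_1$ and $f_2$ are bounded by a constant and vanish at $\xi_1=0$. In particular, $\sum_\xi|\xi|^2|\hat f_i(\xi)|^2\le C$ for $i=1,2$.

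*The conserved part.* The function $V_0f$ depends only on $y$ and is constant along trajectories. Apply Lemma A.1 in dimension $d$, with $\mathcal N(\rho)\le C\rho^{-d}$ and $r\asymp Q^{-1/d}$. It bounds this contribution by $CQ^{1/2-1/d}/\sqrt m$.

*The low frequencies.* Let $\Xi$ be the support of the multiplier defining $f_1$. Since $d\ge3$,
$$\sum_{\xi\in\Xi}|\xi|^{-2}\le C\sum_{1\le\lambda\le B}\lambda^d(B^2/\lambda)^{d-2}\le CB^{2d-2}.$$
By (14), each character $e_\xi$ with $\xi\in\Xi$ satisfies $E|\sigma(e_\xi)|^2\le C/(mT)$. The Cauchy–Schwarz inequality gives $E\sup_f|\sigma(f_1)|\le CB^{d-1}/\sqrt{mT}$. This is the first term of (4).

*The high frequencies.* We have $\|f_2\|_\infty\le C/B+C\sum_{\lambda\le B}\lambda/B^2\le C/B$. Every frequency of $f_2$ satisfies
$$|\xi|\ge t_*:=\max\{|\xi_1|,\,B^2/(2|\xi_1|)\}.$$
For $t\ge|\xi_1|$, a progression with first component $\xi_1$ has at most $3t/|\xi_1|$ points with $|\xi|\le t$. Summing over dyadic shells, the sum of $|\xi|^{-2}$ over its points with $|\xi|\ge t_*$ is at most $C/(|\xi_1|t_*)\le C/B^2$. Applying the Cauchy–Schwarz inequality on each progression in (14), we obtain
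$$E|\mu_z(f_2)|^2\le C/(TB^2).$$
Lemma 3.2 now gives $E\sup_f|\sigma(f_2)|\le CB^{-1}\big(\sqrt{Q/(mT)}+Q/m\big)$. This proves (4).

**Proof of (5).** If $m\ge Q^{1+1/d}$, the third term of (4) is at most the second. It remains to prove the lower bound.

Let $Q$ be large and $T\le Q^{1/d}$. Choose a dyadic $r\asymp Q^{-1/n}$ with $|\mathcal D_r|\le Q$, and put $u_I=\operatorname{dist}(\cdot,I^c)$. By Liouville's theorem, $\nu$ has density at most $M$. Hence at least half of its mass lies at distance at least $cr$ from the cube boundaries, and $\sum_I\nu(u_I^2)\ge cr^2$. Each summand is at most $Mr^{n+2}$. So at least $cQ$ cubes have $\nu(u_I^2)\ge cr^2/Q$. For these cubes,
$$\operatorname{Var}\mu_z(u_I)\ge\frac{\nu(u_I^2)}T-\nu(u_I)^2\ge\frac{cr^2}{QT}-\frac{Cr^2}{Q^2}\ge\frac{c'r^2}{QT}.$$
Lemma A.4 applies with $p=1/(QT)$ and gives the first term of (5).

Apply the same argument to functions of $\omega$, in dimension $d$ and with $T=1$. These functions are constant along trajectories, so this gives the second term for every $T$. They extend from the image of $\Phi$ to $C$-Lipschitz functions on $K$, and we divide them by $C$. When $T>Q^{1/d}$, the second term dominates the first.

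Finally, for bounded $Q$ a single coordinate of $\omega$ has error at least $c/\sqrt m$, by the fourth moment argument of Lemma A.4. This completes the proof of Theorem 4.7. ∎

### A.5 PROOF OF THE RATES FOR UNLIMITED SIZE

By Liouville's theorem, each $z_s$ has density at most $M$ for every $\tau$. In case (A), Lemma A.2 therefore gives, for $s<t$,
$$\Pr\nolimits_{\tau,z}(|z_s-z_t|\le r)\le M\int_K\Pr\nolimits_\tau(|\varphi_{(t-s)\tau}y-y|\le r)\,\mathrm dy\le Cr^{n-k}. \tag{15}$$
In case (B), the same final bound is (13).

**Part 2.** The upper bound is (3) with $Q=m$. The $r$-neighborhood of $mT$ points has $\nu$-measure at most $CmTr^n$. Testing with the distance to the training set gives
$$W,\ W_{\rm iid}\ge c(mT)^{-1/n}. \tag{16}$$

Under either hypothesis, there is a set $A$ with $p=D(A)>0$ such that, for $r\le1$, the $r$-neighborhood of each orbit starting in $A$ has volume at most $Cr^k$. In case (B), take the union of the tori. In case (A), take the points whose period is below a large constant.

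Let $m_A$ be the number of trajectories starting in $A$. Let $f$ be the distance to their frames, truncated at $r$. Write $\nu=p\nu_A+(1-p)\nu_{A^c}$ according to the initial value. Condition on which trajectories start in $A$ and on their initial values. The conditional mean of $-\sigma(f)$ is then
$$p\,\nu_A(f)+(m_A/m-p)\,\nu_{A^c}(f)\ge r\big(p-Cmr^k-|m_A/m-p|\big),$$
where the term with $\nu_{A^c}$ is absent if $p=1$. Choose $r=cm^{-1/k}$ and use $E|m_A/m-p|\le m^{-1/2}$. This gives $W\ge cm^{-1/k}$ for large $m$.

**Part 3.** Fix a nonperiodic point $y$ and a large $\Theta$. The distance $|\varphi_uy-y|$ has a positive minimum over $\min\{t_0,\tau_0\}\le u\le\Theta$. For small $r$, no orbit can therefore visit $B(y,r)$ at two times whose difference lies in this range.

By the proof of Lemma A.2, the orbit of $y$ then spends time at most $8r/v(y)$ in the ball during any interval of length $\Theta$. It also avoids the ball during $[\tau_0,\Theta]$. Thus $\Pr_\tau(|\varphi_{j\tau}y-y|\le r)$ vanishes if $j\tau_1\le\Theta$, and it is at most $Cr/(v(y)\Theta)$ otherwise. Since $\Theta$ is arbitrary,
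$$r^{-1}\sup_j\Pr\nolimits_\tau(|\varphi_{j\tau}y-y|\le r)\to0\qquad(r\to0).$$

The left side is dominated by the integrable function $C/v(y)$. Under the hypothesis, the integral in (15) can be restricted to nonperiodic points. Dominated convergence and (6) give
$$E_\tau\mathcal N(\rho)\le C\rho^{-n}/T+\eta(\rho)\rho^{-k},$$
where $\eta$ is bounded, independent of $T$, and tends to zero with $\rho$.

Apply Lemma A.1 with $Q=m$ and $r\asymp\varepsilon m^{-1/k}$. Since $k>2$,
$$E_\tau W\le Cr\Big(1+\sqrt{r^{-n}/(mT)}+o(1)\sqrt{r^{-k}/m}\Big).$$
For fixed $\varepsilon$, the last two terms in the bracket tend to zero uniformly in $T\ge m$. Hence $\limsup_m m^{1/k}\sup_{T\ge m}E_\tau W\le C\varepsilon$. Now let $\varepsilon\to0$. ∎

### A.6 PROOF OF THE EQUIVALENCE WITH INDEPENDENT DATA

We prove part 1 of Theorem 4.8. Put $N=mT$, and let $h$ be dyadic with $N^{-1/n}\le h<2N^{-1/n}$. The hypothesis says that $\gamma=Th^{n-k}\to0$. Let $\|\sigma\|$ be the supremum of $\sigma(f)$ over $1$-Lipschitz functions on $\mathbb R^n$. Expectations include $\tau$ unless it is said to be fixed.

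By (6) and (15), for large $m$ and dyadic $\rho\in[h,1]$,
$$E\sqrt{\mathcal N(\rho)/m}\le C\big((h/\rho)^n+\gamma(h/\rho)^k\big)^{1/2}\le C(h/\rho)^{k/2}. \tag{17}$$
In particular, (7) and (8) give $E\|\sigma\|\le Ch$. The independent sample also satisfies these bounds when it is viewed as $N$ trajectories of length one. We show that, for both samples, $\|\sigma\|$ is close to the same number $\Gamma$.

Fix dyadic numbers $\varepsilon<1<R<R'$, and put $a=Rh$ and $b=R'h$.

**Step 1: coarse profiles.** Let $f$ be $1$-Lipschitz. On each dyadic cube of side $\varepsilon a$, replace $f$ by its value at the center, rounded down to a multiple of $\varepsilon a$. This changes $f$ by at most $C\varepsilon a$. Convolve the result with a fixed smooth probability kernel scaled to have support of radius $a$. The resulting profile $\zeta$ satisfies
$$|\zeta-f|\le C_0a,\qquad|\nabla\zeta|\le1+C_0\varepsilon .$$
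The rounded values on cubes sharing a face differ by $0$ or $\pm\varepsilon a$. So on a cube of side $\rho\ge a$ there are at most $\exp(C(\rho/\varepsilon a)^n)$ profiles, up to additive constants.

Let $Z=\sup_\zeta|\sigma(\zeta)|$, and write $\zeta=\zeta_a+(\zeta-\zeta_a)$ in the notation of Lemma A.1. Apply (8) to the first term. On each cube of $\mathcal D_a$, the second term is one of $C_\varepsilon$ fixed functions bounded by $Ca$. Thus (7) and (17) give
$$EZ\le C_\varepsilon hR^{1-k/2}.$$

**Step 2: localization.** For $I\in\mathcal D_b$, define
$$U_I(\zeta,\sigma)=\sup\{\sigma(\mathbf 1_Iu):\ |u|\le C_0a,\ \ \zeta+u\text{ is $1$-Lipschitz on }I\},$$
and let $U=\sup_\zeta\sum_IU_I(\zeta,\sigma)$. The function $u=f-\zeta$ is admissible, so $\|\sigma\|\le U+Z$.

Conversely, take admissible functions $u_I$. Put $\chi_I=\min\{1,\varepsilon\operatorname{dist}(\cdot,I^c)/a\}$ and $F=\zeta+\sum_I\chi_Iu_I$. Almost everywhere on $I$,
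$$\nabla F=(1-\chi_I)\nabla\zeta+\chi_I\nabla(\zeta+u_I)+u_I\nabla\chi_I .$$
Hence $F$ is $(1+2C_0\varepsilon)$-Lipschitz. The set $\mathcal B=\bigcup_I\{z\in I:\chi_I(z)<1\}$ has volume at most $Ca/(\varepsilon b)$, and
$$U\le(1+2C_0\varepsilon)\|\sigma\|+Z+C_0a(\hat\nu+\nu)(\mathcal B).$$
Since $\nu$ has bounded density,
$$E\big|\|\sigma\|-U\big|\le Ch\Big(\varepsilon+C_\varepsilon R^{1-k/2}+\frac{R^2}{\varepsilon R'}\Big). \tag{18}$$

**Step 3: Poisson samples.** Fix $\tau$. Let $\Pi$ be a Poisson process of intensity $N\nu$, and put
$$\sigma^\circ=\Pi/N-\nu,\qquad\Gamma=\sup_\zeta\sum_IE\,U_I(\zeta,\sigma^\circ).$$
The functional $U_I$ depends only on the points in $I$ and on $\zeta|_I$ up to a constant. Adding or removing one point changes it by at most $C_0a/N$, for every $\zeta$.

Given the number of points in $I$, these points are independent. We apply McDiarmid's inequality and a union bound over the profiles. The conditional mean is $C_0a/N$-Lipschitz in the number of points, uniformly in $\zeta$, and this number has mean and variance $N\nu(I)$. Together these facts give
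$$E\max_\zeta\big|U_I(\zeta,\sigma^\circ)-EU_I(\zeta,\sigma^\circ)\big|\le\frac{Ca}N\sqrt{N\nu(I)}\,\Big(\frac b{\varepsilon a}\Big)^{n/2}.$$
Since $\sum_I\sqrt{\nu(I)}\le Cb^{-n/2}$, the sum over $I$ is at most $C_\varepsilon hR^{1-n/2}$.

**Step 4: coupling in one cube.** Keep $\tau$ fixed. Let $Y_I$ be the number of frames of one trajectory that lie in $I$, and let $p_I=\Pr(Y_I=1)\le T\nu(I)$. We modify the sample in $I$ in three stages.

1. Delete the points of every trajectory with $Y_I\ge2$. The expected number deleted is at most $mE[Y_I(Y_I-1)]$.
2. Each trajectory now contributes a Bernoulli($p_I$) number of points. Replace this by a Poisson($p_I$) number of independent points with the same location law. The monotone coupling of the counts changes $2(e^{-p_I}-1+p_I)\le p_I^2$ points per trajectory on average.
3. Add an independent Poisson process whose intensity is the mean measure of the deleted points.

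The result is a Poisson process of intensity $N\nu|_I$. The expected number of changed points is at most
$$2mE[Y_I(Y_I-1)]+mT^2\nu(I)^2.$$
Sum over $I$ and average over $\tau$. By (15) and $\nu(I)\le Mb^n$, the total is at most $CNTb^{n-k}$. For the independent sample the total is at most $N\sum_I\nu(I)^2$, which obeys the same bound.

We have $|U-\Gamma|\le\sum_I\max_\zeta|U_I(\zeta,\sigma)-EU_I(\zeta,\sigma^\circ)|$ for fixed $\tau$. Each cube can therefore be coupled separately. For both samples, Steps 3 and 4 give
$$E|U-\Gamma|\le C_\varepsilon hR^{1-n/2}+ChR(R')^{n-k}\gamma. \tag{19}$$

For fixed $\tau$, the number $\Gamma$ is the same for the two samples. From (18) and (19),
$$\limsup_{m\to\infty}\frac{E_\tau|W-W_{\rm iid}|}h\le C\Big(\varepsilon+C_\varepsilon R^{1-k/2}+\frac{R^2}{\varepsilon R'}\Big).$$
Let $R'\to\infty$, then $R\to\infty$, and then $\varepsilon\to0$. Since $k>2$, the right side tends to zero. By (16), $W_{\rm iid}\ge ch$ uniformly in $\tau$, which proves the claim. ∎
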